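\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hist}{\mathcal{H}}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Logarithmic Bound for\\
Tuned $\eps$-greedy Interest Forwarding with Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Multi-Armed Bandit (MAB) model with delays that Avrachenkov and
Jacko proposed for interest forwarding in a Content Centric Network (CCN). Their
main theorem bounds the probability that the tuned $\eps$-greedy algorithm
selects a suboptimal router, and implies logarithmic regret. We prove this
theorem by estimating one exponential moment, slot by slot. The proof does not
condition on the number of interests sent or answered, and it quotes no
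concentration inequality. It also gives a stronger bound under the same
assumptions: one of the three original terms disappears, and the factor
$16D^3/d^2$ in another is replaced by $2$.
\end{abstract}

\noindent\textbf{Key-words:} Content Centric Networks, Multi-Armed Bandits,
Delayed Feedback, $\eps$-greedy Algorithm

\section{Introduction}

In a Content Centric Network (CCN) \cite{Jetal09}, a user asks for a chunk of
content by sending an interest to a neighbour router. Several neighbours may be
able to deliver the chunk, and the user has to learn by trial which of them is
the fastest. Avrachenkov and Jacko \cite{AJ12} modelled this task as a
Multi-Armed Bandit (MAB) problem in which the cost of an action is the time
spent waiting for its outcome. Their main result \cite[Theorem~4]{AJ12} carries
over to this model the bound of Auer, Cesa-Bianchi and Fischer
\cite[Theorem~3]{ACF02} for the tuned $\eps$-greedy algorithm.

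The only proof of this result that we know is the original one, which follows
the counting argument of \cite{ACF02}. It decomposes the error event by the
number of interests sent to a router, and again by the number of replies. It
then applies Hoeffding's inequality to each term, cuts the sum at a threshold,
and treats the two parts by Bernstein's inequality and by a geometric series.
The counting argument is still in use even without delays, see for instance
\cite[Appendix~C.3]{LWW25}. Later work on delays does not cover the theorem. The
stochastic reduction of \cite{JGS13} needs delays that are independent of the
outcomes, while \cite{LSKM21,SCLM24} allow dependence but study other
algorithms.

In the present work we show that no counting is needed. An average exceeds a
threshold exactly when the sum of the deviations from that threshold is
positive. We index this sum by time slots, so that it has a fixed number of
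terms. Each slot in which the router has a chance of being explored then reduces
the exponential moment of the sum, with the exception of the last few slots,
which cost a bounded factor.

The ingredients have earlier sources. The comparison of two arms through the
midpoint of their means is taken from \cite{ACF02}. Clearing the denominator of
the average is used in \cite{AJ12} for the initial phase, together with Azuma's
inequality. Multiplying conditional exponential moments is the classical
technique behind martingale tail bounds \cite{F75}, and is standard for
adaptively sampled means \cite{SRR19}. Samples older than the maximal delay are
also singled out in \cite{SCLM24}. Our contribution is to put the choice of the
router, its delay and the arrival of its reply inside one conditional
expectation, which then does all the work.

Section~\ref{sec:model} recalls the model and the algorithm.
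Section~\ref{sec:greedy} bounds the probability of a wrong greedy choice under
any exploration schedule. Section~\ref{sec:logbound} deduces the logarithmic
bound, and Section~\ref{sec:conclusion} sums up. Complete proofs are in the
Appendix.

\section{Model and interest forwarding strategy}
\label{sec:model}

We use the model of \cite{AJ12}. There are $K\ge2$ routers, also called arms. In
each slot $\tau=0,1,2,\dots$ the user sends one interest, to router $I_\tau$. If
$I_\tau=k$, the reply arrives in slot $\tau+X_k(\tau)$. The delay $X_k(\tau)$
has distribution $F_k$, with support in $[1,D]$ and mean $\mu_k$. We write $*$
for an arm with the smallest mean, put $\Delta_k:=\mu_k-\mu_*$, and call arm $k$
suboptimal if $\Delta_k>0$.

Let $\Hist_\tau$ be the $\sigma$-field generated by all choices $I_s$ and all
delays $X_k(s)$ with $s<\tau$, \emph{including the delays that the user has not
yet observed}. Delays are drawn afresh in every slot, so $X_k(\tau)$ is
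independent of $(\Hist_\tau,I_\tau)$. Delays of different arms in the same slot
may be dependent.

The interest of slot $\tau$ has gone to arm $k$ and has been answered before
slot $t$ when the indicator
\[
A_k(\tau,t):=1\{I_\tau=k\}\,1\{\tau+X_k(\tau)<t\}
\]
equals one. Thus $T_k(t):=\sum_{\tau<t}A_k(\tau,t)$ replies from arm $k$ are
available in slot $t$. (If a reply may be used in the slot of its arrival, write
$\tau+X_k(\tau)\le t$ instead. The proofs stay the same.)

\paragraph{Algorithm tuned $\eps$-greedy}
\begin{enumerate}
\item \textbf{Initialization:} Fix an integer $t_0$ and a number
$\eps_0\in(0,t_0)$. The exploration schedule is
\begin{equation}\label{eq:schedule}
\eta_t:=1\quad\text{for }t<t_0,\qquad \eta_t:=\eps_0/t\quad\text{for }t\ge t_0.
\end{equation}
\item \textbf{for} $t=0,1,2,\dots$ \textbf{do}
\item Give every arm $k$ with $T_k(t)>0$ the index
\[
\nu_k(t):=\frac{1}{T_k(t)}\sum_{\tau=0}^{t-1}A_k(\tau,t)X_k(\tau).
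\]
\item Let the greedy arm $G_t$ be an arm of smallest index.
\item Using fresh randomness, draw $I_t$ uniformly from all arms with
probability $\eta_t$, and otherwise put $I_t:=G_t$.
\item \textbf{end for}
\end{enumerate}

The slots $t<t_0$ form the uniformly random initial phase of \cite{AJ12}. Our
results hold for any rule of breaking ties and for any convention on the index
of an arm that has not yet replied.

\section{Analysis of the greedy choice}
\label{sec:greedy}

Let us first allow any deterministic schedule $\eta_0,\eta_1,\ldots\in[0,1]$ in
place of \eqref{eq:schedule}. All we need to know about the choices made before
slot $t$ is that
\begin{equation}\label{eq:explore}
\Prob[I_\tau=k\mid\Hist_\tau]\ge\eta_\tau/K .
\end{equation}

\begin{theorem}\label{thm:greedy}
For every schedule, every suboptimal arm $j$ and every slot $t$,
\begin{equation}\label{eq:greedy}
\Prob[G_t=j]\le
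2\exp\left\{\frac D8-\frac{\Delta_j^2}{8KD^2}\sum_{\tau=0}^{t-1}\eta_\tau\right\}.
\end{equation}
\end{theorem}

The error probability thus decays exponentially in the total exploration effort.
The term $D/8$ accounts for the last $D$ slots, whose replies may be
outstanding. Taking $\eta_\tau=1$ gives a bound at the end of the initial phase,
and taking $\eta_\tau=\eps$ gives a bound for the plain $\eps$-greedy algorithm.

\section{Logarithmic bound for the tuned $\eps$-greedy algorithm}
\label{sec:logbound}

Under the schedule \eqref{eq:schedule}, the sum in \eqref{eq:greedy} is
essentially harmonic. This gives the following result, in which
\eqref{eq:original} is Theorem~4 of \cite{AJ12} with its original assumptions
and constants.

\begin{theorem}\label{thm:log}
Let $K>1$, and let $F_1,\dots,F_K$ be supported in $[1,D]$. Take $a>0$ and
$0<d\le\min_{k:\Delta_k>0}\Delta_k$, and run the tuned $\eps$-greedy algorithm
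with $t_0>\eps_0:=aK/d^2$. Then, for every suboptimal arm $j$ and every
$t\ge t_0$,
\begin{equation}\label{eq:new}
\Prob[I_t=j]\le
2e^{D/8}\left(\frac{aK}{td^2e}\right)^{\frac{a\Delta_j^2}{8D^2d^2}}
+\frac{a}{d^2t}.
\end{equation}
In particular,
\begin{align}
\Prob[I_t=j]\le{}&
2D\frac{a}{d^2}\left(\ln\frac{td^2e^{1/2}}{aK}\right)
\left(\frac{aK}{td^2e^{1/2}}\right)^{\frac{3a}{14d^2}}\notag\\
&+\frac{16D^3}{d^2}\exp\left\{\frac{D+1}{8}\right\}
\left(\frac{aK}{td^2e^{1/2}}\right)^{\frac{a}{8D^2}}
+\frac{a}{d^2t}.\label{eq:original}
\end{align}
\end{theorem}

If $a>8D^2$, the first term of \eqref{eq:new} is summable in $t$. The expected
number of interests sent to arm $j$ in the first $n$ slots is then at most
$(a/d^2)\ln n+O(1)$.

Our proof also avoids two difficulties in the original derivation of
\eqref{eq:original}. First, Hoeffding's inequality is applied there to the
replies received so far. These need not form an independent sample from $F_k$,
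because a recent interest is counted only if its delay is short. Second,
inequality (14) of \cite{AJ12} bounds $\frac1{2K}\sum_{\tau<t}\eta_\tau$ from
below by $\frac{a}{d^2}\ln\frac{td^2e^{1/2}}{aK}$. The former quantity equals
$\frac{a}{2d^2}\ln t+O(1)$, so that step fails for large $t$.
Theorem~\ref{thm:log} shows that the bound is nevertheless true as stated.

\section{Conclusion}
\label{sec:conclusion}

We have derived the logarithmic bound for tuned $\eps$-greedy interest
forwarding from one exponential moment. Summing over slots rather than over
replies removes the need to control sample sizes, and it handles the bias
towards fast replies in the same computation. The resulting bound is smaller
than the original one, and the underlying estimate holds for every deterministic
exploration schedule.

\appendix
\section{Appendix: Proofs}

\subsection{Auxiliary Material}

We need two elementary facts. A random variable $X$ with values in $[1,D]$
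satisfies $\operatorname{Var}X\le\E[(X-D/2)^2]\le D^2/4$. Also, for $|z|\le1$,
\begin{equation}\label{eq:quad}
e^z-1\;\le\;z+\tfrac34z^2\;\le\;\left(\tfrac32z+\tfrac14\right)^2 .
\end{equation}
The first inequality holds because $\sum_{n\ge2}1/n!=e-2<\frac34$, and the
second because $z+2z^2=(\frac32z+\frac14)^2-(\frac12z-\frac14)^2$.

\subsection{Proof of Theorem \ref{thm:greedy}}

Put $\theta:=(\mu_*+\mu_j)/2$, $\lambda:=\Delta_j/(3D^2)$ and
$q:=\Delta_j^2/D^2\le1$. Define
\[
Z_*(\tau):=\lambda\,(X_*(\tau)-\theta),\qquad
Z_j(\tau):=\lambda\,(\theta-X_j(\tau)),
\]
and $S_k:=\sum_{\tau=0}^{t-1}A_k(\tau,t)Z_k(\tau)$ for $k\in\{*,j\}$. If $S_*$
and $S_j$ are both negative, then both arms have replied and
$\nu_*(t)<\theta<\nu_j(t)$, so $G_t\ne j$. Therefore
\begin{equation}\label{eq:reduce}
1\{G_t=j\}\le e^{S_*}+e^{S_j}.
\end{equation}

Fix $k\in\{*,j\}$ and a slot $\tau<t$, and write $Z=Z_k(\tau)$. We have
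$|Z|\le\lambda D\le1$ and
\[
\E[Z]=-\frac{\lambda\Delta_j}{2}=-\frac q6,\qquad
\E[Z^2]\le\lambda^2\,\frac{D^2+\Delta_j^2}{4}\le\frac q{18}.
\]
Since $A_k(\tau,t)\in\{0,1\}$ and $X_k(\tau)$ is independent of
$(\Hist_\tau,I_\tau)$,
\begin{equation}\label{eq:step}
\E\big[e^{A_k(\tau,t)Z}\,\big|\,\Hist_\tau\big]
=1+\Prob[I_\tau=k\mid\Hist_\tau]\;
\underbrace{\E\big[1\{\tau+X_k(\tau)<t\}\,(e^Z-1)\big]}_{=:\,m_\tau}.
\end{equation}

If $\tau<t-D$, the indicator in $m_\tau$ equals one, and \eqref{eq:quad} gives
\[
m_\tau\le-\frac q6+\frac34\cdot\frac q{18}=-\frac q8 .
\]
By \eqref{eq:explore}, the value of \eqref{eq:step} is then at most
$1-\frac{q\eta_\tau}{8K}$.

There are at most $D$ other slots. The square in \eqref{eq:quad} is nonnegative,
so it bounds the integrand of $m_\tau$ whatever the value of the indicator:
\[
m_\tau\le\E\Big[\big(\tfrac32Z+\tfrac14\big)^2\Big]
\le\frac94\cdot\frac q{18}-\frac34\cdot\frac q6+\frac1{16}=\frac1{16}.
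\]
For these slots \eqref{eq:step} is at most
$1+\frac1{16}\le1+\frac18-\frac{q\eta_\tau}{8K}$, because $K\ge2$.

The terms of $S_k$ that precede slot $\tau$ are $\Hist_\tau$-measurable.
Conditioning successively on $\Hist_{t-1},\dots,\Hist_0$ and using $1+x\le e^x$,
we obtain
\[
\E\big[e^{S_k}\big]\le
\exp\left\{\frac D8-\frac{q}{8K}\sum_{\tau=0}^{t-1}\eta_\tau\right\}.
\]
Taking expectations in \eqref{eq:reduce} proves \eqref{eq:greedy}.
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:log}}

We have $\eta_\tau\ge\min\{1,\eps_0/x\}$ for all $x>\tau$. As $t>\eps_0$, it
follows that
\[
\frac1K\sum_{\tau=0}^{t-1}\eta_\tau
\ge\frac1K\int_0^t\min\Big\{1,\frac{\eps_0}{x}\Big\}\,dx
=\frac{\eps_0}{K}\Big(1+\ln\frac{t}{\eps_0}\Big)
=\frac{a}{d^2}\ln\frac{td^2e}{aK}.
\]
Substituting this into \eqref{eq:greedy}, and using
$\Prob[I_t=j]\le\Prob[G_t=j]+\eta_t/K$ with $\eta_t/K=a/(d^2t)$, gives
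\eqref{eq:new}.

Finally, $d\le\Delta_j\le D$ and $D\ge1$, so
\[
\frac{aK}{td^2e}<\frac{aK}{td^2e^{1/2}}<1,\qquad
\frac{a\Delta_j^2}{8D^2d^2}\ge\frac{a}{8D^2},\qquad
2e^{D/8}\le\frac{16D^3}{d^2}\,e^{(D+1)/8}.
\]
Hence the first term of \eqref{eq:new} is at most the second term of
\eqref{eq:original}. The first term of \eqref{eq:original} is positive, and
\eqref{eq:original} follows.
\hfill$\square$

\end{document}
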